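# Nearly parametric convergence of latent mixing measures in Dirichlet process mixtures with general kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a criterion for the mixing measure of an infinite Dirichlet process mixture to be learnable at nearly the parametric rate. The criterion is local: it asks how well conditioned the linearization of a $k$-component mixture can be made by the best choice of $k$ atoms. Suppose that the best conditioning decays like $\exp(-k^{\gamma})$. If $\gamma<1$, then for almost every mixing measure under the prior, the posterior contracts in the $W_1$ metric at the rate $n^{-1/2}\exp\{(\log n)^{\gamma+o(1)}\}$, and no estimator achieves a smaller exponent. If $\gamma\ge1$, no exponent below one is achievable. The result holds for analytic kernels whose separated finite mixtures are stably identifiable. It needs no convolution structure, and it covers kernels for which general mixing measures are not identifiable.

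## 1. Introduction

Infinite mixture models are often used because their atoms and weights can be read as subpopulations and their proportions. That reading is justified only if the data determine the mixing measure accurately. Let $G$ be a probability measure on $\Theta\subset\mathbb R^d$, let $f_\theta=f(\cdot|\theta)$ be a family of densities, and put $p_G=\int f_\theta\,dG(\theta)$. The question of this paper is how fast $G$ can be learned from an $n$-sample from $p_G$ when $G$ has infinitely many atoms, as a Dirichlet process prior asserts.

Nguyen [12] formulated this question in Wasserstein distances. His rate in $W_2$ is about $n^{-1/4}$ for finite mixtures, but only $(\log n)^{-1/2}$ for Dirichlet process mixtures of normals. His theory for infinite mixtures uses Fourier inversion and is confined to convolution kernels. Later work improved the rates for ordinary smooth kernels [7, 16] and allowed an unknown common scale [3]. For normal kernels, logarithmic rates are unavoidable in the worst case [5].

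Faster rates have been obtained for special truths or special targets. Ascolani [2] obtained a nearly parametric rate for the Dirichlet process posterior when the truth is a finite location mixture; see [22] for maximum likelihood. For infinite normal location mixtures, Nguyen, Le, Bariletto and Ho [14] showed that isolated atoms can be recovered at the rate $\exp(-c\log n/\log\log n)$, and that this order is minimax. A draw from a Dirichlet process with a continuous base measure is neither finite nor has isolated atoms. For kernels such as the location-scale normal, even the identifiability of infinite mixtures requires separate study [13].

We show that the rate at a typical draw is governed by one exponent $\gamma$ of the kernel, defined through first derivatives of finite mixtures. When $\gamma<1$, the whole mixing measure is recovered at the rate $n^{-1/2+o(1)}$ in $W_1$, and hence $n^{-1/4+o(1)}$ in $W_2$. To verify that $\gamma<1$, it suffices to exhibit one well-conditioned configuration of $k$ atoms for each $k$. The consequences include this rate for every location kernel in dimension at least two. They also include its failure for every regular analytic kernel with a scalar parameter.

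The result passes from local to global identifiability. Its closest relatives are theorems in algebraic geometry that deduce generic uniqueness of finite decompositions from a rank condition [4, 11]. Those theorems concern exact equality and a fixed number of atoms. Here the number of atoms is infinite and their weights occupy every scale down to the noise level. Conditioning that is roughly exponential in $k^{1/d}$ appears in the lower bounds of [1] for finite normal mixtures. Our proof adapts the ghost sample of Vapnik and Chervonenkis [18], Yomdin's approach to quantitative Sard theorems [21], and Doob's martingale argument [6].

Section 2 defines $\gamma$ and states an inverse bound for typical mixing measures. Section 3 gives the posterior contraction rate and its converse. Section 4 treats examples, and Section 5 contains the proofs of the general theorems.

### Notation

The set $\Theta\subset\mathbb R^d$ is compact and convex, with nonempty interior. Densities are taken with respect to a measure $\mu$ on an arbitrary sample space, and $V(p,p')=\frac12\|p-p'\|_1$. For a finite signed measure $\eta$ on $\Theta$, put $p_\eta=\int f_\theta\,d\eta$ and
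$$\|\eta\|_{BL}=\sup\Big\{\int\phi\,d\eta:\ |\phi|\le1,\ \operatorname{Lip}(\phi)\le1\Big\}.$$
For probability measures, $W_1(G,G')\asymp\|G-G'\|_{BL}$ and $W_2^2\le\operatorname{Diam}(\Theta)W_1$. A set is $\rho$-separated if distinct points of it are at distance at least $\rho$.

The prior $\Pi$ is the Dirichlet process with concentration $\alpha>0$ and base probability $H$. We assume that $H$ has a positive Lipschitz density on $\Theta$. Positive constants $c,C$ may depend on the model and on fixed exponents, and may change from line to line.

## 2. Conditioning and Wasserstein identifiability

### 2.1. The conditioning exponent

For $\xi=(a,b)\in\mathbb R\times\mathbb R^d$, let $T_\theta\xi=af_\theta+b\cdot\nabla f_\theta$. This is the first-order change in a mixture density when an atom at $\theta$ is reweighted and moved.

**Definition 1.** Put
$$\sigma(\theta_1,\dots,\theta_k)=\min_{\sum_j|\xi_j|=1}\Big\|\sum_{j=1}^kT_{\theta_j}\xi_j\Big\|_1,\qquad \sigma_k=\max_{\Theta^k}\sigma .$$
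The *conditioning exponent* of the kernel is
$$\gamma=\inf\{\beta>0:\ \sigma_k\ge\exp(-k^\beta)\text{ for all large }k\}.$$

The quantity $\sigma$ is a total variation counterpart of the square root of the least eigenvalue of the Fisher information. Note that $\sigma_k$ refers to the best configuration of atoms.

**Assumptions A.**

(A1) The map $\theta\mapsto f_\theta\in L_1(\mu)$ is real analytic on a neighborhood of $\Theta$.

(A2) There is a nondecreasing function $E\ge1$, with $\log E(s)=o(s)$, for which the following holds. If $0<\rho\le1/2$, and $\nu,\nu'$ are positive measures, each supported on a $\rho$-separated set of at most $s$ points, then
$$\|p_\nu-p_{\nu'}\|_1\ge\rho^{E(s)}\|\nu-\nu'\|_{BL}.$$

Assumption (A2) is a quantitative form of the first-order identifiability used for exact-fitted finite mixtures [8]. Its constant is allowed to deteriorate almost doubly exponentially in $s$. Some global assumption is needed, because $\gamma$ cannot detect a symmetry such as $f_\theta=f_{-\theta}$.

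Under (A1), there are a convex complex neighborhood $U$ of $\Theta$ and polynomials $v_m(\theta)$ of degree at most $m$, with real coefficients in $L_1(\mu)$, such that
$$\sup_{\theta\in U}\|f_\theta-v_m(\theta)\|_1\le Ce^{-cm}.\tag{1}$$
This is the Bernstein–Walsh–Siciak theorem [17]. The vector-valued form follows by interpolating at Fekete points and testing against linear functionals. The values of $v_m$ lie in a space of dimension at most $(m+1)^d$, so any larger number of them are linearly dependent. Therefore
$$\sigma_k\le C\exp(-ck^{1/d}),\qquad\gamma\ge1/d.\tag{2}$$

### 2.2. An inverse bound for infinite mixtures

**Theorem 1.** *Assume (A1) and (A2), and let $\gamma<\beta<1$. For every sufficiently small $\varepsilon$, with $L=\log(1/\varepsilon)$, there is a set $\mathcal G_\varepsilon$ with $\Pi(\mathcal G_\varepsilon)\ge1-L^{-5}$ such that, for all $G,G'\in\mathcal G_\varepsilon$,*
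$$V(p_G,p_{G'})\le\varepsilon\quad\Longrightarrow\quad W_1(G,G')\le\varepsilon\exp(L^\beta).$$

**Remark.** The bound holds for all pairs in $\mathcal G_\varepsilon$, so $G'$ may depend arbitrarily on $G$. This is what allows $G'$ to be a posterior draw. The exceptional set cannot be removed: in Example 3 there are distinct mixing measures with the same density.

## 3. Convergence of posterior distributions

Let $X_1,X_2,\dots$ be i.i.d. from $p_{G_0}$, and let $\Pi(\cdot|X_1,\dots,X_n)$ be the posterior distribution of the mixing measure.

**Theorem 2.** *Assume (A1) and (A2), and let $\gamma<\beta<1$. For $\Pi$-almost every $G_0$,*
$$\Pi\big(W_1(G,G_0)>n^{-1/2}e^{(\log n)^\beta}\,\big|\,X_1,\dots,X_n\big)\to0\qquad P_{G_0}\text{-almost surely}.$$

**Remark.** It is enough that the hypotheses hold for the kernel obtained by passing each observation through a fixed Markov kernel, for instance by adding normal noise. The conclusion then holds for the original posterior.

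For the converse we use a local moment condition.

(A3) For some $r>0$, $\ \sup_{|\theta-\theta'|\le r}\int(f_\theta+|\nabla f_\theta|)^3f_{\theta'}^{-2}\,d\mu<\infty$.

**Theorem 3.** *Assume (A1) and (A3). There are $c,C>0$ such that, with $k=\lfloor c\log n\rfloor$ and*
$$r_n=n^{-1/2}\max(\sigma_k,n^{-1/5})^{-1/4}(\log n)^{-C},$$
*every sequence of possibly randomized estimators $\hat G_n$ satisfies*
$$\int P_G\big(W_1(\hat G_n,G)\le r_n\big)\,d\Pi(G)\to0 .$$

**Corollary 1.** *Assume (A1)–(A3), and let $0<\beta<1$. If $\beta>\gamma$, the posterior contracts at the rate $n^{-1/2}e^{(\log n)^\beta}$ for almost every $G_0$. If $\beta<\gamma$, the posterior fails to attain this rate for almost every $G_0$, and so does any given estimator. Thus some $\beta<1$ is attainable if and only if $\gamma<1$.*

*Proof.* The first claim is Theorem 2. For the second, take $\beta<\beta'<\min(\gamma,1)$. Then $\sigma_k<\exp(-k^{\beta'})$ infinitely often, so $r_n/(n^{-1/2}e^{(\log n)^\beta})\to\infty$ along a subsequence. Apply Theorem 3 and Fatou's lemma along it, noting that a posterior draw is a randomized estimator. ∎

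**Remark.** If $d=1$, then (2) and Theorem 3 show that the error exceeds $n^{-1/2+c}$ for some $c>0$. We do not determine the exact rate when $\gamma\ge1$. Nor do we know whether qualitative finite identifiability can replace (A2).

## 4. Examples

### 4.1. A sufficient condition

**Assumption B.** There are an integer $D\le d$, a ball $B\subset\mathbb R^D$, a positive $C^1$ function $\omega$ on $\Theta$, and a vector $\tau=(\tau_1,\dots,\tau_d)$ of complex polynomials on $\mathbb R^D$ with the following properties.

(B1) The $\tau_i$ vanish at $0$ and are linearly independent over $\mathbb R$. For $i\le D$, $\tau_i(z)=\zeta_iz_i$ with $\zeta_i\neq0$.

(B2) For every finite signed measure $\eta$,
$$\|p_\eta\|_1\ge c\int_B\Big|\int\omega(\theta)e^{\theta\cdot\tau(z)}\,d\eta(\theta)\Big|\,dz .$$

**Proposition 1.** *Under (A1) and Assumption B, we have $\gamma\le1/D$, and (A2) holds with $E(s)=Cs^3$.*

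*Proof.* Multiplication by $\omega$ changes the relevant norms by bounded factors, so take $\omega=1$. Let $F(z)=\int e^{\theta\cdot\tau(z)}d\eta$ with $\|\eta\|_{BL}=1$, or let $F$ be the corresponding first-order combination with $\sum|\xi_j|=1$. These functions are entire and locally uniformly bounded. Approximation by Taylor polynomials gives the standard estimate
$$\|F\|_*:=\sup_{z\in\mathbb C^D,\ |z|\le2}|F(z)|\le C\|F\|_{L_1(B)}^c .$$
Fixed powers affect neither claim, so it suffices to bound $\|F\|_*$ from below.

*Step 1: the exponent.* Fix an interior point $\theta^*$. Take $\theta_j=\theta^*+(\lambda_j,0)$, where the $\lambda_j$ lie on a grid in $\mathbb R^D$ with $g=\lceil k^{1/D}\rceil$ points per axis and mesh $c/g$. Then
$$e^{-\theta^*\cdot\tau(z)}F(z)=\sum_jQ_j(z)\exp\Big(\sum_i\zeta_i\lambda_{ji}z_i\Big),\qquad Q_j=a_j+b_j\cdot\tau .$$
Let $m=\deg\tau$. The operator $\prod_i\prod_{\lambda\ne\lambda_{ji}}(\partial_i-\zeta_i\lambda)^{m+1}$, with $\lambda$ running over grid coordinates, annihilates every term except the $j$th. It acts on $Q_j$ through at most $Cg$ factors, each with an inverse of norm at most $Cg^{m+1}$. Cauchy's estimates give $|\xi_j|\le g^{Cg}\|F\|_*$. Hence $\sigma_k\ge\exp(-Ck^{1/D}\log k)$.

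*Step 2: restriction to a line.* Let $\eta=\nu-\nu'$ be as in (A2), with distinct atoms $\theta_1,\dots,\theta_J$, and put $N=2s\ge J$. Among any three atoms, two are at distance at least $\rho$. By the Remez inequality there is $u\in\mathbb R^D$, $|u|\le1$, with
$$|(\theta_j-\theta_l)\cdot\tau(u)|\ge N^{-C}|\theta_j-\theta_l|\qquad\text{for all }j\ne l .$$
Put $y_j(t)=e^{\theta_j\cdot\tau(tu)}$ and $d_{jl}=y_j'/y_j-y_l'/y_l$. The $d_{jl}$ are polynomials of bounded degree, with coefficient norm at least $N^{-C}|\theta_j-\theta_l|$. Together they have at most $CN^2$ zeros. Given $R\ge1$, choose $t_0\in[0,CN^2R]$ at distance at least $2R$ from these zeros. Factoring $d_{jl}$ shows that, on the disc $|t-t_0|\le R$,
$$|d_{jl}|\ge N^{-C}|\theta_j-\theta_l|,\qquad|d_{jl}'/d_{jl}|\le C/R .$$

*Step 3: the Wronskian.* We use the identity $\mathrm{Wr}(y_1,\dots,y_J)=y_1\mathrm{Wr}(d_{21}y_2,\dots,d_{J1}y_J)$. The differences $\tilde d_{jl}$ of the new system satisfy
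$$\frac{\tilde d_{jl}}{d_{jl}}-1=\frac{(\log(d_{j1}/d_{l1}))'}{d_{jl}}=\frac{(\log(d_{jl}/d_{l1}))'}{d_{j1}} .$$
One of the two denominators has modulus at least $N^{-C}\rho$.

Repeat this elimination, shrinking the disc by $R/N$ each time. As long as the ratios of the current differences to the original ones are within $1/2$ of $1$, Cauchy's estimate bounds the numerators by $CN/R$. Each step therefore multiplies the differences by $1+O(N^C/(\rho R))$. Taking $R=N^{C'}/\rho$ with $C'$ large sustains the induction and gives
$$\Big|\frac{\mathrm{Wr}(y_1,\dots,y_J)}{y_1\cdots y_J}(t_0)\Big|\ge N^{-CN^2}\prod_{j<l}|\theta_j-\theta_l| .$$
The ratio on the left is a polynomial of degree at most $CN^2$. So at some $t\in[0,1]$ the Wronskian has modulus at least $(\rho/N)^{CN^2}\prod_{j<l}|\theta_j-\theta_l|$.

Atoms at distance less than $\rho/2$ form disjoint pairs. In each pair, replace $y_l$ by $(y_l-y_j)/|\theta_l-\theta_j|$. At $t$, the new system has Wronskian at least $(\rho/N)^{CN^2}$, and its derivatives of order less than $J$ are at most $N^{CN}$. By Cramer's rule, the coordinates of $t\mapsto F(tu)$ in this system are at most $(N/\rho)^{CN^2}\|F\|_*$. Their absolute values sum to at least $\|\eta\|_{BL}=1$. Thus $\|F\|_*\ge\rho^{Cs^3}$. ∎

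### 4.2. Specific kernels

**Example 1 (location mixtures).** Let $f_\theta=f(\cdot-\theta)$ for any density $f$ on $\mathbb R^d$. The characteristic function of $f$ is bounded away from zero near the origin, so Assumption B holds with $\tau(z)=iz$ and $D=d$. It continues to hold after normal noise is added, and then (A1) holds too. So for $d\ge2$ and *every* location kernel, the posterior contracts at almost every $G_0$ at the rate
$$n^{-1/2}\exp\{(\log n)^{1/d+o(1)}\}.$$
Normal and Student kernels satisfy (A1) and (A3) directly. By (2), the exponent $1/d$ is exact for them.

**Example 2 (counts).** Let $X$ have independent Poisson coordinates with mean vector $\theta\in\Theta\subset(0,\infty)^d$. The identity $E_\theta\prod_i(1+z_i)^{X_i}=e^{\theta\cdot z}$ on $(-1,0)^d$ gives Assumption B. Assumptions (A1) and (A3) hold, and $\gamma=1/d$.

**Example 3 (exponential families).** Let $f_\theta(x)=h(x)\exp\{\theta\cdot\tau(x)-A(\theta)\}$ on $\mathbb R^D$. Suppose that $\tau$ is a minimal polynomial statistic that includes $x$, that $h$ is bounded below on a ball, and that $\Theta$ is interior to the natural parameter space. Then (A1), (A3) and Assumption B hold, so $\gamma\le1/D$, however large $d$ is.

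For normal densities with $\theta=(m,\Sigma)$, the characteristic function gives the same conclusion. Their Hermite expansions about a fixed normal law of large variance converge geometrically in $L_1$, uniformly on $\Theta$. The dimension count behind (2) then gives $\gamma=1/D$. General mixing measures are not identifiable here. Indeed, integrating the identity $\partial_{\Sigma_{11}}f=\frac12\partial^2_{m_1}f$ against a smooth bump produces $\eta\neq0$ with $p_\eta=0$.

**Example 4 (regression).** Let $Y|Z\sim N(b_0+b\cdot Z,\varsigma)$ and $\theta=(b_0,b,\varsigma)$. Suppose that $Z\in\mathbb R^q$ is bounded and has a fixed density that is bounded below on a ball. The conditional characteristic function is $\exp(itb_0+ib\cdot tZ-\varsigma t^2/2)$. In the variables $(t,tZ)$, with $t\in[1,2]$, this gives Assumption B with $D=q+1$. One covariate therefore suffices for the rate $n^{-1/2+o(1)}$.

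## 5. Proofs

### 5.1. Proof of the inverse bound

The proof shows first that atoms of $G$ that are missing from $G'$ give directions which no infinitesimal change of $G'$ can imitate. It then shows that the random weights of $G$ rule out more than $O(\log L)$ such atoms. Assumption (A2) handles the few that remain.

Fix $\gamma<\beta_1<\beta_2<\beta$, and take $L$ large. Put
$$\kappa=e^{-L^{\beta_1}},\quad\delta=e^{-L^{\beta_2}},\quad k=\lceil C_1L\rceil,\quad s=\lceil C_2\log L\rceil,\quad S=C_3s .$$
Here $C_1=8\alpha+1$. The constant $C_2$ is chosen in Lemma 5, and the integer $C_3$ in Lemma 2. By (A2), $E(s+S)=L^{o(1)}$.

By (1), there is a polynomial $v$ of degree at most $CL$, uniformly bounded on $U$, that is within $\varepsilon^2$ of $f_\theta$ in $C^2(\Theta;L_1)$. Its coefficients span a space $\mathcal V$ of dimension $M\le CL^d$. By John's theorem, $\mathcal V$ has a Euclidean norm with $|\cdot|\le\|\cdot\|_1\le\sqrt M|\cdot|$. Write
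$$\Phi(\eta)=\int v\,d\eta,\qquad A_\theta(a,b)=av(\theta)+b\cdot\nabla v(\theta).$$
Lower bounds of size $e^{-o(L)}$ for $p_\eta$ and $T_\theta$ transfer to $\Phi$ and $A_\theta$ at the cost of a factor $2\sqrt M$.

We use two classical facts.

* *Cartan's estimate* ([10], Lecture 11, applied along rays from a maximum point). Suppose that $Q$ is holomorphic, that $|Q|\le1$ on $U$, and that $\sup_\Theta|Q|\ge e^{-w}$ with $w\ge1$. Then $\{\theta\in\Theta:|Q|\le e^{-tw}\}$ has volume at most $Ce^{-ct}$.
* *Sign patterns* [15, 19]. A list of $K\ge N$ real polynomials of degree at most $m$ in $N$ variables has at most $(CmK/N)^N$ sign vectors in $\{-,0,+\}^K$.

Choose $\gamma_1>\gamma$ and $c_0>0$ with $(1+c_0)\gamma_1<\beta_1$, and let $K=\lceil L^{1+c_0}\rceil$.

**Lemma 1.** *Let $\theta_1,\dots,\theta_K$ be i.i.d. from $H$. With probability at least $1-L^{-8}$,*
$$\Big|\sum_{j\le K}A_{\theta_j}\xi_j\Big|\ge\kappa\sum_{j\le K}|\xi_j|\qquad\text{for all }\xi.\tag{3}$$

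*Proof.* Let $K'=2(d+1)K$. By the definition of $\gamma$, some $K'$ points give a map $A:\mathbb R^{(d+1)K'}\to\mathcal V$ with a left inverse $A^+$ of norm at most $e^w$, where $w=CK^{\gamma_1}$.

Let $F\subset\mathcal V$ have dimension at most $(d+1)K$. The orthogonal projection onto $A^+F$ has trace at most $K'/2$, so one of its $K'$ diagonal blocks has trace at most $1/2$. Every unit vector $\xi$ in that block is at distance at least $2^{-1/2}$ from $A^+F$. Hence $\operatorname{dist}(A\xi,F)\ge2^{-1/2}e^{-w}$.

It follows that $Q(\theta)=\det(A_\theta^{\mathsf T}P_{F^\perp}A_\theta)$ has $\sup_\Theta Q\ge e^{-Cw}$. It is also uniformly bounded on a fixed complex neighborhood of $\Theta$.

Now fix $j$, condition on the other points, and let $F$ be the sum of the ranges of their maps $A_{\theta_i}$. By Cartan's estimate, $Q(\theta_j)\ge e^{-Cw\log L}$ except with probability $L^{-8}/K$. On this event the left side of (3) is at least $e^{-Cw\log L}|\xi_j|$. Combine these bounds over $j$, using $w\log L=o(L^{\beta_1})$. ∎

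Call $(\theta_1,\dots,\theta_k)$ *generic* if it is $L^{-10}$-separated and has the following property. For every $y=\sum_{i\le s}a_iv(\vartheta_i)$, with $a_i\in\mathbb R$ and $\vartheta_i\in\Theta$, and for every $\xi$, all but at most $S$ indices $j$ satisfy
$$|\xi_j|\le\frac2\kappa\Big|y-\sum_{l\le k}A_{\theta_l}\xi_l\Big|.\tag{4}$$
Thus an accurate representation of a short combination of arbitrary kernels must itself be essentially short.

**Lemma 2.** *If $C_3$ is large, an i.i.d. $k$-sample from $H$ is generic with probability at least $1-CL^{-8}$.*

*Proof.* Separation fails with probability at most $Ck^2L^{-10}$. Extend the sample to $K$ points and work on the event (3). Let $\Lambda_1,\dots,\Lambda_K$ be the blocks of the Moore–Penrose inverse of the map in (3), so that $\|\Lambda_j\|\le1/\kappa$. Consider the index sets
$$I(y,t)=\{j\le K:|\Lambda_jy|^2>t\}.$$
They are determined by the signs of $K$ polynomials of degree at most $CL$ in the $(d+1)s+1$ variables $(a,\vartheta,t)$. There are therefore at most $L^{Cs}$ of them.

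This family of sets is equivariant under relabeling of the $K$ points. By exchangeability, the probability that (3) holds and some member with more than $S$ elements lies inside $\{1,\dots,k\}$ is at most $L^{Cs}(k/K)^S$. This is at most $L^{-8}$ when $C_3$ is large.

Given $y$ and $\xi$, let $R=|y-\sum_{l\le k}A_{\theta_l}\xi_l|$. Then $|\Lambda_jy|\le R/\kappa$ for $j>k$, and $|\Lambda_jy-\xi_j|\le R/\kappa$ for $j\le k$. So $I(y,R^2/\kappa^2)$ lies inside $\{1,\dots,k\}$ and contains every index violating (4). ∎

Put $\rho=\kappa^2$. A point at distance at least $\rho$ from all of $\theta_1,\dots,\theta_k$ is called *far* from that tuple.

**Lemma 3.** *Let $(\theta_1,\dots,\theta_k)$ be generic.*

(a) *If $\vartheta_1,\dots,\vartheta_s$ are $\rho$-separated and far, then for all $a$ and $\xi$,*
$$\Big|\sum_ia_iv(\vartheta_i)+\sum_jA_{\theta_j}\xi_j\Big|\ge\delta\Big(\sum_i|a_i|+\sum_j|\xi_j|\Big).$$

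(b) *Let $\nu=\sum_{j\le k}w_j\delta_{\theta_j}$ and $\nu'$ be positive measures. If the support of $\nu'$ is $L^{-10}$-separated and contains at most $s$ far points, then*
$$\|\nu'-\nu\|_{BL}\le\kappa^{-2}|\Phi(\nu'-\nu)| .$$

*Proof.* (a) Assumption (A2) implies that $\sigma(z_1,\dots,z_N)\ge\rho^{CE(N)}$ for $\rho$-separated points. To see this, take the points to be interior, by continuity, and apply (A2) to the positive and negative parts of
$$\sum_j\{a_j\delta_{z_j}+h^{-1}(\delta_{z_j+hb_j}-\delta_{z_j})\},\qquad h\downarrow0 .$$
For small $h$, each part has a $\rho/2$-separated support of at most $N$ points. The $BL$ norm is bounded below by means of a function $\phi$ with
$$\phi(z)=\operatorname{sgn}a_j+\frac{b_j}{|b_j|}\cdot(z-z_j)\ \text{ for }|z-z_j|\le\frac\rho4,\qquad|\phi|\le2,\qquad\operatorname{Lip}(\phi)\le\frac C\rho,\tag{5}$$
where $b_j/|b_j|$ is read as $0$ if $b_j=0$.

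Let $R$ be the left side in (a). By (4), we may discard all but $S$ of the $\xi_j$, and those discarded have total size at most $2kR/\kappa$. The remaining combination involves at most $s+S$ points and has norm at most $CkR/\kappa$. Its coefficients therefore have total size at most
$$L^C\kappa^{-1}\rho^{-CE(s+S)}R=\exp(L^{\beta_1+o(1)})R .$$
This proves (a).

(b) Let $\eta_0$ be the far part of $\nu'$. By separation, the other atoms of $\nu'$ are matched injectively to points $\theta_j$ within distance $\rho$. Write them as $w_j'\delta_{\theta_j'}$, with $w_j'=0$ and $\theta_j'=\theta_j$ when $j$ is unmatched. Put
$$\eta_j=w_j'\delta_{\theta_j'}-w_j\delta_{\theta_j},\qquad\xi_j=\big(w_j'-w_j,\ w_j'(\theta_j'-\theta_j)\big),$$
so that $\|\eta_j\|_{BL}\le2|\xi_j|$. Let $\Delta=\|\nu'-\nu\|_{BL}$ and $R=|\Phi(\nu'-\nu)|$.

Testing against the distance to $\{\theta_1,\dots,\theta_k\}$ gives $\sum w_j'|\theta_j'-\theta_j|\le C\Delta$. Taylor's formula then gives
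$$\Big|\Phi(\eta_0)+\sum_jA_{\theta_j}\xi_j\Big|\le R+C\rho\Delta .$$
By (4), there is a set $I$ of at most $S$ indices with $\sum_{j\notin I}|\xi_j|\le R':=2k(R+C\rho\Delta)/\kappa$. Hence $|\Phi(\eta_0+\sum_{j\in I}\eta_j)|\le CR'$.

This signed measure is a difference of two positive measures with $L^{-10}$-separated supports of size at most $s+S$. Apply (A2) to it and add back the discarded terms. We obtain
$$\Delta\le L^{CE(s+S)}R'\le\kappa^{-3/2}(R+C\kappa^2\Delta).$$
The last term can be absorbed on the left. ∎

The next lemma is proved in Section 5.3. What matters is that the factor $m^{N+s}$ is not raised to the power $s$.

**Lemma 4.** *Let $O\subset\mathbb R^s\times\mathbb R^N$ be bounded and open, with coordinates $(q,x)$. Let $\Psi$ and $e$ be polynomial maps of degree at most $m$, with values in $\mathbb R$ and $\mathbb R^M$, respectively. Suppose that $\Psi>0$ on $O$ and $\Psi=0$ on $\partial O$. Suppose also that, on $O$,*
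$$|e|\le h,\qquad|De(\dot q,\dot x)|\ge\lambda|\dot q|\quad\text{for all }(\dot q,\dot x).$$
*Then the projection of $O$ onto $\mathbb R^s$ has volume at most $m^{N+s}(2Mh/\lambda)^s$.*

We now use the gamma process $\Gamma=\sum_jw_j\delta_{\theta_j}$, with $w_1>w_2>\cdots$. Its atoms form a Poisson process of intensity $\alpha w^{-1}e^{-w}dw\,H(d\theta)$. Its normalization has law $\Pi$ and is independent of its total mass. Define a set of scales by
$$\mathcal L=\{2L,L,L/2,\dots\}\cap(L^\beta,\infty).$$

At scale $\ell\in\mathcal L$, call an atom of $\Gamma$ *heavy* if its weight exceeds $\varepsilon e^{3\ell}$. Let $P$ be the orthogonal projection onto the orthogonal complement of the ranges of $A_\theta$, for $\theta$ heavy.

Call $\Gamma$ *exceptional at scale $\ell$* if it has $s$ distinct atoms $\vartheta_i$ with weights $q_i\in[\varepsilon e^{\ell/4},\varepsilon e^{3\ell}]$ for which the following holds. For some $J\le C_1\ell$ and $x=(u_l,z_l)_{l\le J}\in(\mathbb R\times\mathbb R^d)^J$,
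$$\Big|P\Big\{\Phi(\Gamma)-\sum_lu_lv(z_l)\Big\}\Big|<L^2\varepsilon,\tag{6}$$
$$\Big|P\Big\{\sum_ia_iv(\vartheta_i)+\sum_lA_{z_l}\xi_l\Big\}\Big|>\frac\delta2|(a,\xi)|\qquad\text{for all }(a,\xi)\ne0.\tag{7}$$

**Lemma 5.** *If $C_2$ is large, $\Gamma$ is exceptional at scale $\ell$ with probability at most $e^{-\ell}$.*

*Proof.* We bound the expected number of such $s$-tuples. By the multivariate Mecke formula ([9], Theorem 4.4), it is obtained by writing $\Gamma=\Gamma^-+\sum_iq_i\delta_{\vartheta_i}$, with $\Gamma^-$ a gamma process, and integrating the $(q_i,\vartheta_i)$ against the intensity.

Fix $\Gamma^-$, the $\vartheta_i$ and $J$. The added atoms are not heavy, so $P$ does not depend on $q$. The vector $e(q,x)$ in (6) is then a polynomial. Let $\mathsf G(x)$ be the Gram matrix of the linear map in (7). Let $O$ be the set of $(q,x)$ in the open ball of radius $R$ that satisfy (6) and (7), and take
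$$\Psi=(R^2-|q|^2-|x|^2)\,(L^4\varepsilon^2-|e|^2)\,\det(\mathsf G-\delta^2I/4).$$
This polynomial has degree at most $L^3$, is positive on $O$, and vanishes on $\partial O$. Moreover,
$$De(\dot q,\dot x)=P\Big\{\sum_i\dot q_iv(\vartheta_i)-\sum_lA_{z_l}(\dot u_l,u_l\dot z_l)\Big\},$$
which has norm at least $\delta|\dot q|/2$ on $O$.

Apply Lemma 4 and let $R\to\infty$. The admissible $q$ have volume at most $L^{C\ell}(L^C\varepsilon/\delta)^s$. Here $C$ does not depend on $C_2$, since $s\le\ell$ for large $L$. The intensity of each $q_i$ is at most $\alpha/(\varepsilon e^{\ell/4})$. Summing over $J$, and using $\log(1/\delta)=o(\ell)$, bounds the expectation by $\exp(C\ell\log L-s\ell/5)$. This is at most $e^{-\ell}$ when $C_2$ is large. ∎

*Proof of Theorem 1.* Call $\Gamma$ *good* if it satisfies the following conditions.

1. Its total mass is at most $L$, and $\sum_{j>k}w_j\le\varepsilon$.
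2. For each $\ell\in\mathcal L$, at most $C_1\ell$ weights lie in $(\varepsilon,\varepsilon e^{4\ell}]$.
3. The tuple $(\theta_1,\dots,\theta_k)$ is generic.
4. It is not exceptional at any scale in $\mathcal L$.

The count in condition 2 is Poisson with mean at most $4\alpha\ell$. The number of weights above $\varepsilon^2$ is Poisson with mean at most $2\alpha L+\alpha$, and the remaining mass has mean at most $\alpha\varepsilon^2$. With Lemmas 2 and 5, these facts show that $\Gamma$ is good with probability at least $1-CL^{-8}$. For good $\Gamma$ and $t\ge\varepsilon$, the atoms of weight at most $t$ have total mass at most $(k+1)t$.

Let $\Gamma,\Gamma'$ be good, with $\|p_\Gamma-p_{\Gamma'}\|_1\le\varepsilon$. Then $|\Phi(\Gamma-\Gamma')|\le2\varepsilon$. We claim that, for each $\ell\in\mathcal L$,
$$\|\Gamma-\Gamma'\|_{BL}\le\varepsilon e^\ell\quad\Longrightarrow\quad\|\Gamma-\Gamma'\|_{BL}\le\varepsilon e^{\ell/2}.\tag{8}$$
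Assume the left side of (8).

*Step 1: matching the heavy atoms.* Test $\Gamma-\Gamma'$ against the distance to $\{\theta_1',\dots,\theta_k'\}$. This shows that every heavy atom of $\Gamma$ has a partner in that set within distance $Ce^{-2\ell}$. Distinct heavy atoms have distinct partners, by separation.

Let $\Delta_j$ be the distance from a partner $\theta_j'$ to its heavy atom. Testing against the distance to $\{\theta_1,\dots,\theta_k\}$ gives $\sum w_j'\Delta_j\le C\varepsilon e^\ell$. Hence $\sum w_j'\Delta_j^2\le C\varepsilon$. By Taylor's formula, the partners contribute at most $C\varepsilon$ to $P\Phi(\Gamma')$.

Suppose that $\theta_j'$, with $j\le k$, is not a partner. Then the ball of radius $L^{-10}/3$ about it contains no heavy atom of $\Gamma$. Testing against a tent function on this ball gives
$$w_j'\le(k+1)\varepsilon e^{3\ell}+3L^{10}\varepsilon e^\ell\le\varepsilon e^{4\ell}.$$
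List the weights and locations of the nonpartners of weight above $\varepsilon$ as $(u_l,z_l)_{l\le J}$. By condition 2, $J\le C_1\ell$. The other nonpartners have total mass at most $(k+1)\varepsilon$. Thus (6) holds.

*Step 2: few atoms are far.* Suppose that $\Gamma$ has $s$ atoms $\vartheta_i$ of weight at least $\varepsilon e^{\ell/4}$ that are far from $(\theta_1',\dots,\theta_k')$. They are not heavy, because $Ce^{-2\ell}<\rho$.

Apply Lemma 3(a) to the tuple of $\Gamma'$, and then replace each partner by its heavy atom. This changes the combination by at most $Ce^{-2\ell}\le\delta$ times the total size of the partners' coefficients. Minimizing over those coefficients gives
$$\Big|P\Big\{\sum_ia_iv(\vartheta_i)+\sum_lA_{z_l}\xi_l\Big\}\Big|\ge\delta\Big(\sum_i|a_i|+\sum_l|\xi_l|\Big).$$
So (7) holds as well, contrary to condition 4. There are therefore fewer than $s$ such atoms.

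*Step 3: improving the bound.* Let $\nu$ consist of the first $k$ atoms of $\Gamma'$. Let $\nu'$ consist of the atoms of $\Gamma$ of weight at least $\varepsilon e^{\ell/4}$. The omitted mass is at most $CL\varepsilon e^{\ell/4}$. By Step 2, Lemma 3(b) applies and gives
$$\|\Gamma-\Gamma'\|_{BL}\le CL\kappa^{-2}\varepsilon e^{\ell/4}\le\varepsilon e^{\ell/2}.$$
This proves (8).

The hypothesis of (8) holds for $\ell=2L$ by condition 1. Iteration gives $\|\Gamma-\Gamma'\|_{BL}\le\varepsilon\exp(L^\beta)$.

Finally, by Fubini's theorem over the total mass, there is $t\in[1/4,1/2]$ such that $\mathcal G_\varepsilon=\{G:tG\text{ is good}\}$ has $\Pi$-probability at least $1-CL^{-8}$. On this set, $V\le\varepsilon$ implies $W_1\le C\varepsilon\exp(L^\beta)$. Running the argument with a slightly smaller $\beta$ removes the constant. ∎

### 5.2. Proofs of the posterior rate and its converse

*Proof of Theorem 2.* By (1), the class of all mixture densities has $L_1$ metric entropy at most $C\log^{d+1}(1/\varepsilon)$. The minimum distance estimator of Yatracos [20] therefore satisfies
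$$\sup_GE_G\|\hat p_n-p_G\|_1\le Cn^{-1/2}(\log n)^{(d+1)/2}.$$

Work under the joint law in which $G_0\sim\Pi$ and the data are drawn from $p_{G_0}$. For $n_i=2^i$, let $G_i$ be a draw from the posterior given $X_1,\dots,X_{n_i}$. Then $G_i$ and $G_0$ have the same joint law with these data.

Put $\varepsilon_i=n_i^{-1/2}(\log n_i)^{d+5}$, and fix $\beta'\in(\gamma,\beta)$. Except with probability $Ci^{-5}$, both mixture densities are within $\varepsilon_i$ of $\hat p_{n_i}$ in $L_1$, and both measures lie in $\mathcal G_{\varepsilon_i}$. By Theorem 1,
$$\Pr\big(W_1(G_0,G_i)>R_i\big)\le Ci^{-5},\qquad R_i=\varepsilon_i\exp\{(\log n_i)^{\beta'}\}.\tag{9}$$

For fixed $i$, the sequence $\Pi(G:W_1(G,G_i)>R_i\,|\,X_1,\dots,X_n)$, $n\ge n_i$, is a nonnegative martingale with mean at most $Ci^{-5}$. By the maximal inequality, it ever exceeds $1/i$ with probability at most $Ci^{-4}$. The Borel–Cantelli lemma and the triangle inequality show that, almost surely, for all large $i$ and all $n\ge n_i$,
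$$\Pi\big(W_1(G,G_0)>2R_i\,\big|\,X_1,\dots,X_n\big)\le1/i .$$
For large $i$ and $n_i\le n\le n_{i+1}$, we have $2R_i\le n^{-1/2}e^{(\log n)^\beta}$. Fubini's theorem completes the proof.

For the remark following the theorem, draw $G_i$ from the posterior given the transformed observations. Then (9) holds, and the martingale argument for the original posterior is unchanged. ∎

*Proof of Theorem 3.* Use stick breaking to write
$$G=\sum_{j\le k}p_j\delta_{\theta_j}+p_0\tilde G,\qquad p_0=1-\sum_{j\le k}p_j .$$
Here $\tilde G$ is independent of $x=(p_j,\theta_j)_{1\le j\le k}$. Condition on $\tilde G$ and write $G=G_x$. All estimates below are uniform in $\tilde G$.

If $c$ is small, then with probability tending to one $x$ has the following properties.

* The weights $p_0,\dots,p_k$ are at least $n^{-1/50}$.
* The $\theta_j$ are at distance at least $(\log n)^{-3}$ from each other and from $\partial\Theta$.
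* Every point of $\Theta$ is within $r/2$ of some $\theta_j$ with $p_j\ge1/\log n$.

Partition the $x$-space into cubes of side $n^{-1/4}$, and let $Q$ be a cube containing such a point $x^*$. The density of the weights is $\alpha^kp_0^{\alpha-1}\prod_{j<k}(1-p_1-\dots-p_j)^{-1}$. Hence the prior density of $x$ varies by a factor $1+o(1)$ on $Q$.

Choose $\xi_j=(a_j,b_j)$ with $\sum|\xi_j|=1$ and $\|\sum T_{\theta_j^*}\xi_j\|_1\le\sigma_k$. Integration gives $|\sum a_j|\le\sigma_k$. Let $u=(a_j,b_j/p_j^*)_{j\le k}$ and $\bar\sigma=\max(\sigma_k,n^{-1/5})$. The derivative of $p_{G_x}$ in the direction $u$ is
$$\dot p=\sum_j\Big(a_jf_{\theta_j}+\frac{p_j}{p_j^*}\,b_j\cdot\nabla f_{\theta_j}\Big)-\Big(\sum_ja_j\Big)p_{\tilde G}.$$
On the doubled cube, $\|\dot p\|_1\le3\bar\sigma$. Also $\int|\dot p|^3/p_{G_x}^2\le C\log^2n$, by (A3) and the third property above. The Cauchy–Schwarz inequality gives
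$$\int\dot p^2/p_{G_x}\le C\bar\sigma^{1/2}\log n .$$

Put $t_n=n^{-1/2}\bar\sigma^{-1/4}/\log n$, so that $|t_nu|_\infty\le n^{-2/5}$. Let $Q^+$ be $Q$ enlarged by $n^{-2/5}$ in each direction. For $x\in Q^+$ and $0\le t\le t_n$, integrating the last bound shows that the Hellinger distance between the densities at $x$ and $x+tu$ is $O((n\log n)^{-1/2})$. The laws of the two $n$-samples are therefore within $o(1)$ in total variation.

Now take the test function (5) for the points $\theta_j^*$, with $\rho=(\log n)^{-3}$. Since $\sigma_k\to0$, the derivative of $\int\phi\,dG_{x+tu}$ in $t$ is at least $1/2$. Thus
$$W_1(G_{x+tu},G_{x+t'u})\ge c|t-t'|(\log n)^{-3}.$$
Put $r_n=t_n(\log n)^{-4}$. Any fixed measure is then within $r_n$ of $G_{x+tu}$ for only a fraction $o(1)$ of the $t\in[0,t_n]$. So $\psi(x)=P_{G_x}(W_1(\hat G_n,G_x)\le r_n)$ satisfies
$$\frac1{t_n}\int_0^{t_n}\psi(x+tu)\,dt=o(1)\qquad\text{uniformly for }x\in Q^+ .$$
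Integrate over $Q^+$. Since $Q\subset Q^++tu$ and $|Q^+|/|Q|\to1$, we obtain $\int_Q\psi=o(|Q|)$. Summing over the cubes against the prior density proves the theorem. ∎

### 5.3. Proof of the auxiliary lemma

*Proof of Lemma 4.* Write $\pi(q,x)=q$, and let $O_0\subset O$ be compact. If $a\in\mathbb R^N$ is small enough, then for each $q\in\pi(O_0)$ the maximum of $\Psi(q,x)-a\cdot x$ over the $q$-slice of $\bar O$ is attained in $O$. By Sard's theorem, we may choose such an $a$ to be a regular value of $\nabla_x\Psi$. Then
$$\mathcal C=\{(q,x)\in O:\nabla_x\Psi=a\}$$
is an $s$-dimensional manifold, and $\pi(\mathcal C)\supset\pi(O_0)$.

The hypothesis on $De$ and the Cauchy–Binet formula give, for the $s$-dimensional Jacobians on $\mathcal C$,
$$\operatorname{Jac}\pi\le\lambda^{-s}\operatorname{Jac}e\le\lambda^{-s}\sum_I\operatorname{Jac}e_I .$$
The sum is over the at most $M^s$ choices $I$ of $s$ coordinates of $e$.

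A point of $\mathcal C$ with $e_I=y$ and $\operatorname{Jac}e_I\ne0$ is a nondegenerate solution of $N+s$ polynomial equations in $N+s$ unknowns. By Bézout's theorem there are at most $m^{N+s}$ such points for each $y$. Since $e_I$ takes values in $[-h,h]^s$, the area formula gives $\int_{\mathcal C}\operatorname{Jac}e_I\le m^{N+s}(2h)^s$. Therefore
$$|\pi(O_0)|\le\int_{\mathcal C}\operatorname{Jac}\pi\le m^{N+s}(2Mh/\lambda)^s .$$
Let $O_0$ increase to $O$. ∎
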